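# Robust Component Commonality: A Zero-Sum Game That Can Be Easier to Solve than to Evaluate

Claude

*Autonomous unpublished manuscript*

A firm that knows only the mean and covariance of demand plays a zero-sum game against Adverse Nature. Li, Fu, and Teo solve several such games without deriving the firm's worst-case objective. We ask whether skipping the objective can change the computational complexity of the problem, and we show that it can. We study assemble-to-order systems with any number of products whose components are shared hierarchically. When components are cheap enough relative to prices and mean demands are large enough, we give necessary and sufficient sign conditions for a closed-form equilibrium in which at most one component is short at a time. We then construct symmetric systems with one common component that satisfy these conditions, although evaluating Scarf's product-by-product plan is NP-hard. Finally, for uncorrelated demands, we remove the restriction on costs. With a common price and an explicit bound on the coefficients of variation, a closed-form plan is within a factor $\sqrt2$ of the optimal worst-case mismatch cost. With arbitrary prices and large enough means, a nuclear norm determines that cost up to a sharp factor that depends only on the largest cost-to-price ratio.

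*Key words:* Robust optimization, zero-sum games, component commonality, computational complexity

## 1. Introduction

Manufacturers often organize products into families. A platform serves the whole product line, a module serves one family, and a finishing part serves one product. Components must be stocked before demand is observed, often with no more information than means and covariances. The max-min rule then selects the plan with the highest worst-case expected profit.

The usual way to find this plan is to derive the worst-case profit of an arbitrary plan and then optimize it. Li, Fu, and Teo (henceforth LFT) reverse the order. They use the firm's first-order conditions to determine the probabilities that Adverse Nature plays, and they recover the firm's plan from Adverse Nature's scenarios. In their commonality model, this yields a closed form for two symmetric products. For two asymmetric products, it yields a system of 17 nonlinear equations.

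The objectives that LFT bypass are cumbersome, but none is shown to be computationally hard. Their method therefore raises a question. *Is there an inventory game whose equilibrium has a closed form although its objective cannot be evaluated in polynomial time, unless P = NP?* We find such games in their own commonality model, once it has many products.

The reason is that the two tasks depend on different data. Adverse Nature's reply to an arbitrary plan requires arranging many stockout events so that they match given correlations, which can encode graph coloring. In equilibrium, costs fix the stockout probabilities, and a sign pattern in one matrix makes it optimal to keep the component shortages disjoint. With uncorrelated demands, the hierarchy supplies a similar sign pattern even when shortages must overlap. This gives approximation guarantees that do not depend on the size of the system.

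### 1.1. Literature Review

Scarf (1958) solves the single-product problem, and Baker et al. (1986) introduce the commonality model that LFT make robust. Apart from LFT, the exact mean-covariance solutions closest to ours are two-dimensional: see Govindarajan et al. (2021) for two locations and Guo et al. (2023) for bivariate nonnegative demand. Li et al. (2026) allow many products, with all demands driven by one scalar shock.

Hardness in higher dimensions is well established. Bertsimas et al. (2010) prove it for two-stage programs with uncertain right-hand sides, Hanasusanto et al. (2015) for a risk-averse multi-item newsvendor, and Govindarajan et al. (2021) for multiple locations. Natarajan and Teo (2017) connect the multi-item newsvendor with the Boolean quadric polytope, whose membership problem is NP-complete (Pitowsky 1991). Our reduction uses this connection. Its new feature is that the hard instances have a closed-form equilibrium.

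On approximation, Foussoul and Goyal (2024) study the multilocation newsvendor with uncorrelated demands. They obtain a polylogarithmic factor in general and a constant for uniform distances. Lin et al. (2024) treat assemble-to-order systems under marginal moments and prove that their profit ratio tends to one as the market grows. We bound the mismatch cost, which does not contain the deterministic profit. We know of no earlier constant-factor guarantee for this cost in robust assemble-to-order systems of arbitrary size.

We borrow three matrix tools. The linear map between two covariance matrices is due to Dowson and Landau (1982) and Olkin and Pukelsheim (1982). The sign patterns of inverse ultrametric matrices and of square roots of M-matrices are due to Martínez et al. (1994) and Alefeld and Schneider (1982), respectively. We include short proofs of the facts that we need.

### 1.2. Our Contributions

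- Theorem 1 extends LFT's closed form to hierarchical systems of any size with asymmetric prices, costs, and covariances. It assumes that the components' cost-to-price ratios sum to less than one and that the means are large enough. Within this regime, it determines exactly when the formula is correct.
- Theorem 2 separates solving from evaluating. On one family of instances, the equilibrium is explicit, while the worst-case profit of Scarf's plan and the value of the game without commonality are both NP-hard to compute.
- Theorems 3 and 4 give closed-form plans for uncorrelated demands and any profitable cost structure, again under lower bounds on the means. If $\kappa$ is the largest ratio of a product's cost to its price, the guarantees are $\sqrt{2/(1-\kappa)}$ for arbitrary prices and $\min\{\sqrt2,1/\sqrt{1-\kappa}\}$ for a common price.

Section 2 sets up the game. Section 3 derives the equilibrium, Section 4 establishes the separation, and Section 5 treats uncorrelated demands. Section 6 discusses the assumptions and Section 7 concludes. All proofs are in the Appendix.

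## 2. The Model

### 2.1. The Firm's Perspective

Let $N=\{1,\dots,n\}$ be the set of products. We identify a component with the set $S$ of products that each use one unit of it. The family $\mathcal S$ of components is *hierarchical*: it contains every singleton, and any two members are nested or disjoint. In a *star system*, $\mathcal S$ consists of the singletons and $N$. LFT study the star system with $n=2$.

Let $e_S$ be the indicator vector of $S$, and let $e=e_N$. A prime denotes transposition. Component $S$ costs $c_S>0$, so the vector of unit product costs is $m=\sum_S c_Se_S$. Product $j$ sells at $p_j>m_j$. Write
$$p_S=\min_{j\in S}p_j,\qquad \kappa=\max_j m_j/p_j<1 .$$
The firm stocks $q=(q_S)\ge0$, observes demand $\theta\ge 0$, and earns
$$Z(\theta|q)=\max\{p's:\ 0\le s\le\theta,\ e_S's\le q_S\ \ \forall S\}-c'q .\tag{2.1}$$

Adverse Nature chooses from the set $\Omega$ of distributions on $\mathbb R^n_+$ with mean $\mu$ and covariance $\Sigma\succ0$. We write $\sigma_j^2=\Sigma_{jj}$. The firm's objective is $Z_{wst}(q)=\inf_{F\in\Omega}E_FZ(\tilde\theta|q)$. Maximizing it is equivalent to minimizing the worst-case *mismatch cost*
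$$L(q)=(p-m)'\mu-Z_{wst}(q),\qquad L^*=\min_{q\ge0}L(q).$$
The minimum is attained because $L$ is continuous and $L(q)\ge c'q-m'\mu$.

The safety stocks of a plan are $h_S=q_S-e_S'\mu$. We call a plan *regular* if $q\ge 0$ and
$$q_S\ge\sum_{j\in S:\ p_j>p_S}q_{\{j\}}\quad\text{for all }S.$$
Thus each component can cover its users other than the cheapest ones. With a common price, every nonnegative plan is regular.

The shadow prices of the components range over the polytope
$$Y=\{y\ge0:\ x(y)\le p\},\qquad x(y)=\sum_Sy_Se_S .$$
Note that $x(c)=m$. The next lemma bounds the cost of a plan without evaluating it.

**Lemma 1** *Let $q$ be regular and $B\succ0$. Define*
$$\psi(y)=\tfrac12(x(y)-m)'B(x(y)-m)-h'(y-c).$$
*Then $L(q)\le\frac12\operatorname{tr}(B^{-1}\Sigma)+\max_{y\in Y}\psi(y)$, and the maximum is attained at a vertex of $Y$.*

### 2.2. Adverse Nature's Perspective

For $C\succ0$, define
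$$T(C)=\Sigma^{1/2}(\Sigma^{1/2}C\Sigma^{1/2})^{-1/2}\Sigma^{1/2},\qquad \Delta(C)=\operatorname{tr}\big[(\Sigma^{1/2}C\Sigma^{1/2})^{1/2}\big].$$
The matrix $T=T(C)$ is the unique positive definite solution of $TCT=\Sigma$, and
$$\Delta(C)=\operatorname{tr}(TC)=\operatorname{tr}(T^{-1}\Sigma).$$
Adverse Nature can first randomize the shadow prices and then use $T$ to turn them into demands.

**Lemma 2** *Let $\tilde y$ be a random point of $Y$ such that $\tilde x=x(\tilde y)$ has covariance $C\succ0$. Suppose that $\tilde\theta=\mu+T(C)(\tilde x-E\tilde x)\ge0$. Then the law of $\tilde\theta$ belongs to $\Omega$, and every plan $q\ge0$ satisfies*
$$L(q)\ge(p-m)'\mu-EZ(\tilde\theta|q)\ge\Delta(C)-h'(E\tilde y-c).$$
*In particular, $E\tilde y=c$ implies $L^*\ge\Delta(C)$.*

The equation $E\tilde y=c$ is the first-order condition that LFT impose on Adverse Nature. A sufficient condition for nonnegative demand in that case is
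$$\mu+T(x-m)>0\quad\text{for all }0\le x\le p.\tag{2.2}$$
The matrices $T$ and the safety stocks constructed below do not depend on $\mu$. Hence (2.2) and regularity both hold once all means are large enough.

## 3. The Closed-Form Equilibrium

Suppose that Adverse Nature makes at most one component short. When $S$ is short, its shadow price is $p_S$, so the first-order conditions give the probabilities
$$\lambda_S=c_S/p_S,\qquad\lambda_0=1-\sum_S\lambda_S .$$
Assume that $\lambda_0>0$, and let
$$C^*=\sum_Sc_Sp_Se_Se_S'-mm',\qquad T=T(C^*).$$
Let $F^*$ place mass $\lambda_0$ on $\theta^0=\mu-Tm$ and mass $\lambda_S$ on $\theta^S=\theta^0+p_STe_S$. The firm stocks each component midway between its usage in the scenario without shortage and its usage in its own shortage scenario:
$$q^*_S=\tfrac12e_S'(\theta^0+\theta^S)=e_S'\mu+\tfrac12p_S\,e_S'Te_S-e_S'Tm.\tag{3.1}$$

**Theorem 1** *Suppose that $\lambda_0>0$, that $T$ satisfies (2.2), and that $q^*$ is regular. Then $L^*\ge\Delta(C^*)$. Equality holds if and only if*

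*i) $T_{jk}\le0$ for all $j\ne k$, and*

*ii) $2e_S'Te_R\le e_S'Te_S$ for all components $S\subset R$ with $p_R<p_S$.*

*In that case, $(q^*,F^*)$ is an equilibrium, $q^*$ is the only robust optimal plan, and the value of the game is $(p-m)'\mu-\Delta(C^*)$.*

The theorem replaces a maximization over the vertices of $Y$, of which there can be exponentially many, by $O(n^2)$ inequalities. With a common price, condition ii) is vacuous and $q^*$ is automatically regular.

For two symmetric products with specific cost $c$, common cost $c_0$, and correlation $\rho$, the eigenvalues of $C^*$ are $pc$ and $A=p(c+2c_0)-2(c+c_0)^2$. We recover the formulas in Proposition 5 of LFT, and condition i) becomes
$$\rho\le\frac{A-pc}{A+pc}.$$
That proposition does not list this restriction, but it is equivalent to LFT's convention that the common stock does not exceed the total specific stock. Above the threshold, and for large means, Theorem 1 shows that the formula overstates the value of the game.

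For uncorrelated demands, condition i) can be verified from costs alone.

**Corollary 1** *Suppose that $n\ge2$, $\Sigma$ is diagonal, the products have a common price $p$, and $N\in\mathcal S$. Then $\lambda_0>0$ and condition i) hold for all variances in each of the following cases:*

*a) $p$ exceeds a threshold that depends only on the components and their costs;*

*b) $p>\sum_Sc_S$, all products have the same unit cost $\bar m$, and $pc_N\ge\bar m^2$.*

## 4. The Complexity of the Firm's Objective

Consider a star system. Let $q^\circ$ be *Scarf's plan*, which ignores commonality:
$$q^\circ_{\{j\}}=\mu_j+\frac{\sigma_j}2\left(\sqrt{\frac{p_j-m_j}{m_j}}-\sqrt{\frac{m_j}{p_j-m_j}}\right),\qquad q_N^\circ=\sum_jq^\circ_{\{j\}}.$$
Let $Z_{nc}$ be the value of the game without commonality, in which product $j$ is stocked as a unit at cost $m_j$ and the ambiguity set is still $\Omega$.

**Theorem 2** *There is a family of star systems with identical prices, specific costs, means, and variances, and with all correlations between distinct products at most $2/n$ in absolute value, on which the following hold.*

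*a) All the hypotheses and conditions of Theorem 1 are satisfied. Hence $q^*$, $F^*$, and the value of the game can be computed to accuracy $\varepsilon$ in time polynomial in $n$ and $\log(1/\varepsilon)$.*

*b) Approximating $Z_{wst}(q^\circ)$ within an additive error of $(20n)^{-10}$ is NP-hard.*

*c) Approximating $Z_{nc}$ within the same error is NP-hard.*

*All data are rational, with numerators and denominators bounded by a polynomial in $n$.*

Theorem 2 answers our question. Unless P = NP, no polynomial-time procedure evaluates the firm's objective on these instances, yet the midpoint rule (3.1) maximizes it. Moreover, adding a common component turns an NP-hard game into one with a closed form. The *value of commonality* is therefore hard to compute because of its benchmark. The sum of Scarf's single-product values, which LFT use as that benchmark, is in general only a lower bound on $Z_{nc}$ when covariances are known.

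## 5. Uncorrelated Demands

The condition $\lambda_0>0$ becomes restrictive as the number of components grows. We now drop it and assume that $\Sigma$ is diagonal.

### 5.1. Arbitrary Prices

Let $r_S=\min_{j\in S}(p_j-m_j)$ be the smallest margin among the users of $S$. Define
$$V=\sum_Sc_Sr_Se_Se_S',\qquad T=T(V),\qquad K_1=\frac2{1-\kappa},$$
$$\hat q_S=e_S'\mu+\frac{\sqrt{K_1}}2\,r_S\,e_S'Te_S-\frac{e_S'Tm}{\sqrt{K_1}} .$$

**Theorem 3** *Suppose that $\Sigma$ is diagonal, $T$ satisfies (2.2), and $\hat q$ is regular. Then*
$$\Delta(V)\le L^*\le L(\hat q)\le\sqrt{K_1}\,\Delta(V).$$
*For every $\kappa\in(0,1)$, neither constant in $\Delta(V)\le L^*\le\sqrt{K_1}\Delta(V)$ can be improved.*

To compute $\Delta(V)$, take the component-product incidence matrix, multiply row $S$ by $\sqrt{c_Sr_S}$ and column $j$ by $\sigma_j$, and add the singular values. This nuclear norm is a square-root law for commonality. With one product, it is Scarf's cost $\sigma\sqrt{c(p-c)}$. For a symmetric star system, it equals
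$$\sigma\sqrt{p-c-c_0}\,\big[(n-1)\sqrt c+\sqrt{c+nc_0}\,\big].$$

### 5.2. A Common Price

With a common price, the guarantee remains bounded even when margins are thin. Choose monetary units so that the price is 1. Let
$$g_{jk}=1-\sum_{S\supseteq\{j,k\}}c_S,\qquad g_j=g_{jj}=1-m_j,$$
$$\bar C_{jk}=\frac{g_jg_k}{g_{jk}}-g_jg_k,\qquad \hat C_{jk}=(g_j+g_k-g_{jk})^+-g_jg_k .$$
The matrix $\bar C$ arises when components fail independently, while $\hat C$ records the least possible overlap of each pair of stockouts. Let $T=T(\bar C)$. Set $\hat T_{jk}=T_{jk}$ if $g_j+g_k\ge g_{jk}$, and $\hat T_{jk}=0$ otherwise. With $g=(g_j)$, define
$$K_2=\frac{\operatorname{tr}(T\hat C)}{\Delta(\bar C)},\qquad b_S=2e_S'Tg-\sum_{(j,k):\ j\in S\text{ or }k\in S}\hat T_{jk},\qquad \bar q_S=e_S'\mu+\frac{b_S}{2\sqrt{K_2}},$$
where the sum is over ordered pairs and includes $j=k$.

**Theorem 4** *Suppose that $\Sigma$ is diagonal, all prices equal 1, and*
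$$\mu_j\ge\sigma_j\sqrt{\frac1{c_{\{j\}}}+\frac1{1-m_j}}\quad\text{for all }j.\tag{5.1}$$
*Then $\bar q\ge0$ and*
$$\Delta(\bar C)\le L^*\le L(\bar q)\le\sqrt{K_2}\,\Delta(\bar C),\qquad 1\le K_2\le\min\Big\{2,\frac1{1-\kappa}\Big\}.$$

Neither the guarantee nor condition (5.1) involves the number of products or the depth of the hierarchy. If each product costs at most 10% of the price, the plan is within 5.5% of the optimal mismatch cost. If no component is shared, then $K_2=1$ and $\bar q$ is Scarf's rule.

## 6. Discussions

### 6.1. The Size of the Means

The lower bounds on the means keep Adverse Nature's scenarios nonnegative and, with unequal prices, make the plans regular. Condition (5.1) is a product-by-product requirement. For example, when the specific part costs 20% of the price and the whole product costs 50%, it allows coefficients of variation up to 0.37. In Theorems 1 and 3, the required means can grow with the size of the system. We do not treat demands so variable that these conditions fail.

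### 6.2. The Scope of the Separation

Theorem 2 concerns a natural plan, but we do not claim that evaluation is hard near $q^*$. Its instances also have small costs and small nonzero correlations. We do not know whether evaluation is hard when $\Sigma$ is exactly diagonal, or whether the factor $\sqrt2$ in Theorem 4 is tight for the plan $\bar q$.

## 7. Concluding Remark

Solving a moment game from Adverse Nature's side can avoid an NP-hard computation. In hierarchical commonality systems, a sign pattern of the matrix that converts shadow prices into demands makes this possible. Under the stated conditions, that pattern yields the exact equilibrium when shortages can be kept disjoint, and guarantees independent of system size when demands are uncorrelated.

## References

Alefeld, G. and Schneider, N. (1982). On square roots of M-matrices. *Linear Algebra and its Applications*, 42:119–132.

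Baker, K. R., Magazine, M. J., and Nuttle, H. L. W. (1986). The effect of commonality on safety stock in a simple inventory model. *Management Science*, 32(8):982–988.

Bertsimas, D., Doan, X. V., Natarajan, K., and Teo, C.-P. (2010). Models for minimax stochastic linear optimization problems with risk aversion. *Mathematics of Operations Research*, 35(3):580–602.

Dowson, D. C. and Landau, B. V. (1982). The Fréchet distance between multivariate normal distributions. *Journal of Multivariate Analysis*, 12(3):450–455.

Foussoul, A. and Goyal, V. (2024). Distributionally robust newsvendor on a metric. arXiv:2410.12134.

Garey, M. R., Johnson, D. S., and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3):237–267.

Govindarajan, A., Sinha, A., and Uichanco, J. (2021). Distribution-free inventory risk pooling in a multilocation newsvendor. *Management Science*, 67(4):2272–2291.

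Guo, J., Qiu, H., Wang, Z., Wang, Z., and Zhang, X. (2023). Distributionally robust optimization under mean-covariance ambiguity set and half-space support for bivariate problems. arXiv:2301.03936.

Hanasusanto, G. A., Kuhn, D., Wallace, S. W., and Zymler, S. (2015). Distributionally robust multi-item newsvendor problems with multimodal demand distributions. *Mathematical Programming*, 152:1–32.

Li, Z., Fu, Q., and Teo, C.-P. A new method to solve zero-sum games under moment conditions. Working paper.

Li, Z., Peng, Y., Shao, H., and Teo, C.-P. (2026). The geometry of worst-case distributions: Distorted utilities under moment ambiguity. arXiv:2606.24294.

Lin, Y., Long, D. Z., Nguyen, V. A., and Qi, J. (2024). Asymptotically optimal distributionally robust solutions through forecasting and operations decentralization. arXiv:2412.17257.

Martínez, S., Michon, G., and San Martín, J. (1994). Inverse of strictly ultrametric matrices are of Stieltjes type. *SIAM Journal on Matrix Analysis and Applications*, 15(1):98–106.

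Natarajan, K. and Teo, C.-P. (2017). On reduced semidefinite programs for second order moment bounds with applications. *Mathematical Programming*, 161:487–518.

Olkin, I. and Pukelsheim, F. (1982). The distance between two random vectors with given dispersion matrices. *Linear Algebra and its Applications*, 48:257–263.

Pitowsky, I. (1991). Correlation polytopes: Their geometry and complexity. *Mathematical Programming*, 50:395–414.

Scarf, H. (1958). A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, 201–209. Stanford University Press.

# Appendix: Technical Proofs

We abbreviate $x(y)$ to $x$. For the matrix $T$ under discussion, we write $G_{SR}=e_S'Te_R$.

## Part A: Proofs for Section 2 and Auxiliary Results

### Proof of Lemmas 1 and 2

Drop the constraint $s\ge0$ from (2.1), and call the resulting profit $\bar Z(\theta|q)\ge Z(\theta|q)$. Linear programming duality gives
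$$\bar Z(\theta|q)=\min_{y\in Y}\{(p-x)'\theta+(y-c)'q\}.$$
Because $(x-m)'\mu=\sum_S(y_S-c_S)e_S'\mu$, we obtain
$$(p-m)'\theta-\bar Z(\theta|q)=\max_{y\in Y}\{(x-m)'(\theta-\mu)-h'(y-c)\}.\tag{A-1}$$

For Lemma 2, the vector $\tilde\theta$ has mean $\mu$ and covariance $TCT=\Sigma$. Substitute $(\tilde\theta,\tilde y)$ into (A-1), use $Z\le\bar Z$, and take expectations. The result follows from $E(\tilde x-m)'(\tilde\theta-\mu)=\operatorname{tr}(TC)$.

For Lemma 1, we first show that $Z=\bar Z$ when $q$ is regular and $\theta\ge0$. Among the optimal solutions of the relaxed program, choose $s$ with the smallest total negative part. Suppose that $s_j<0$. Since $s_j<\theta_j$ and $p_j>0$, some component containing $j$ has a binding constraint. Let $S$ be the smallest such component.

Some $k\in S$ has $p_k=p_S$ and $s_k>0$. Otherwise, $s_j<0$ would give
$$e_S's<\sum_{l\in S:\ p_l>p_S}q_{\{l\}}\le q_S .$$
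Transfer a small amount from $s_k$ to $s_j$. Every component that contains $j$ but not $k$ lies strictly inside $S$ and is slack, so the new solution is feasible. Revenue does not fall and the negative part shrinks, a contradiction. Hence $Z=\bar Z$.

Now insert
$$(x-m)'(\theta-\mu)\le\tfrac12(\theta-\mu)'B^{-1}(\theta-\mu)+\tfrac12(x-m)'B(x-m)$$
into (A-1) and take expectations. The maximum of $\psi$ is attained at a vertex because $\psi$ is convex. Q.E.D.

Expanding $\psi$ gives an identity that we use twice. If $h_S=\frac12a_S-e_S'Bm$ for all $S$, then
$$2\psi(y)=(x'Bx-a'y)+(a'c-m'Bm).\tag{A-2}$$

Call $y\in Y$ *saturated* if $\sum_{R\supseteq S}y_R=p_S$ whenever $y_S>0$.

**Lemma 3** *Every vertex of $Y$ is saturated. For saturated $y$ and symmetric $T$,*
$$x'Tx-\sum_Sp_SG_{SS}y_S=\sum_{S\cap R=\emptyset}G_{SR}y_Sy_R+\sum_{S\subsetneq R}(2G_{SR}-G_{SS})y_Sy_R,\tag{A-3}$$
*where the sums on the right are over ordered pairs. Moreover, $S\subsetneq R$ and $y_Sy_R>0$ imply $p_R<p_S$.*

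**Proof.** Feasibility gives $\sum_{R\supseteq S}y_R\le p_S$. Suppose that this inequality is strict and $y_S>0$. Let $S_1,\dots,S_t$ be the maximal components strictly inside $S$ with positive shadow price, where $t=0$ is allowed. Add $\pm\varepsilon$ to $y_S$ and $\mp\varepsilon$ to each $y_{S_i}$. This changes $x_j$ only for $j\in S\setminus\bigcup_i S_i$, where $x_j=\sum_{R\supseteq S}y_R<p_j$. Both perturbations are feasible for small $\varepsilon$, so $y$ is not a vertex.

For (A-3), expand $x'Tx=\sum_{S,R}G_{SR}y_Sy_R$ and substitute $p_Sy_S=y_S^2+y_S\sum_{R\supsetneq S}y_R$. The last claim holds because saturation gives $p_S\ge p_R+y_S$. Q.E.D.

We say that a matrix has the *sign property* if its off-diagonal entries are nonpositive.

**Lemma 4** *a) If $H\succ0$ has the sign property, so does $H^{1/2}$.*

*b) Let $W=\sum_Sw_Se_Se_S'$ with $w\ge0$ and all $w_{\{j\}}>0$. Then $W^{-1}$ has the sign property and $W^{-1}e>0$. If $N\in\mathcal S$ and $w_N>0$, all off-diagonal entries of $W^{-1}$ are negative.*

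*c) If also $\Sigma$ is diagonal, then $T=T(W)$ has the sign property, $Te\ge0$, and $T_{jj}\le\sigma_j/\sqrt{w_{\{j\}}}$.*

**Proof.** a) Write $H=\|H\|(I-E)$, where $E$ is entrywise nonnegative and $\|E\|<1$. In the binomial series of $(I-E)^{1/2}$, all coefficients after the first are negative.

b) Start with the diagonal matrix formed by the singletons, and add the other terms in order of increasing $|S|$. Just before $S$ is added, the current matrix $H$ is block diagonal with respect to $S$ and its complement. By induction, $v=H^{-1}e_S$ is positive on $S$, where it equals $H^{-1}e$, and it is zero elsewhere. The new inverse is
$$H^{-1}-\frac{w_Svv'}{1+w_Se_S'v}.$$
Entries within $S$ decrease, strictly if $w_S>0$, and the row sums in $S$ are divided by $1+w_Se_S'v$. This proves b).

c) The scalar identity $z^{-1/2}=\frac2\pi\int_0^\infty(z+t^2)^{-1}dt$ gives
$$T(W)=\frac2\pi\int_0^\infty(W+t^2\Sigma^{-1})^{-1}dt .$$
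Part b) applies to each $W+t^2\Sigma^{-1}$, which proves the first two claims. The third follows from $W\succeq\operatorname{diag}(w_{\{j\}})$, because inversion reverses the semidefinite order. Q.E.D.

## Part B: Proofs for Section 3

### Proof of Theorem 1

Let $y^S$ have entry $p_S$ at $S$ and zeros elsewhere. Let $\tilde y$ equal $y^S$ with probability $\lambda_S$ and $0$ with probability $\lambda_0$. Then $E\tilde y=c$, and $x(\tilde y)$ has covariance $C^*$. This matrix is positive definite because the support of $x(\tilde y)$ contains $0$ and a positive multiple of every unit vector. Write $\Delta=\Delta(C^*)$. By Lemma 2, $F^*\in\Omega$, and no plan earns more than $(p-m)'\mu-\Delta$ against $F^*$. Hence $L^*\ge\Delta$.

*Sufficiency.* Apply Lemma 1 to $q^*$ with $B=T$, and use (A-2) with $a_S=p_SG_{SS}$. Here $a'c-m'Tm=\operatorname{tr}(TC^*)=\Delta$. Under i) and ii), every term on the right of (A-3) is nonpositive at a vertex. Thus $\max\psi\le\Delta/2$ and $L(q^*)\le\Delta$. Together with the bound against $F^*$, this proves that $(q^*,F^*)$ is an equilibrium.

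*Necessity and uniqueness.* Let $q$ be any plan with $L(q)=\Delta$. Define $\psi$ from its safety stocks $h$ and $B=T$. Fix $y\in Y$, put $d=x(y)-m$, and replace $\tilde y$ by $y$ with probability $\varepsilon$. The covariance of $x(\tilde y)$ becomes
$$C_\varepsilon=(1-\varepsilon)C^*+\varepsilon(1-\varepsilon)dd'.$$
Because (2.2) is strict, Lemma 2 applies for small $\varepsilon>0$. The gradient of $\Delta(C)$ is $\frac12T(C)$, so
$$\Delta=L(q)\ge\Delta(C_\varepsilon)-\varepsilon h'(y-c)=\Delta+\varepsilon\big(\psi(y)-\Delta/2\big)+o(\varepsilon).$$
Therefore $\psi\le\Delta/2$ on $Y$. Since $E\psi(\tilde y)=\Delta/2$, we have $\psi(0)=\psi(y^S)=\Delta/2$ for all $S$. The equation $\psi(y^S)=\psi(0)$ reads $h_S=\frac12p_SG_{SS}-e_S'Tm$, so $q=q^*$.

By (A-2), the left side of (A-3) is now nonpositive on $Y$. The saturated point $y^{\{j\}}+y^{\{k\}}$ gives i). The saturated point with $y_R=p_R$, $y_S=p_S-p_R$, and zeros elsewhere gives ii). Q.E.D.

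### Proof of Corollary 1

We have
$$T=\Sigma^{1/2}\big(\Sigma^{-1/2}(C^*)^{-1}\Sigma^{-1/2}\big)^{1/2}\Sigma^{1/2}.$$
By Lemma 4a), it suffices that $(C^*)^{-1}$ has the sign property. In case a), $C^*/p\to W=\sum_Sc_Se_Se_S'$ as $p\to\infty$, and the off-diagonal entries of $W^{-1}$ are strictly negative by Lemma 4b). In case b), Lemma 4b) applies directly to
$$C^*=\sum_{S\ne N}pc_Se_Se_S'+(pc_N-\bar m^2)ee'.$$
Q.E.D.

## Part C: Proof for Section 4

### Proof of Theorem 2

We reduce from 3-colorability, which is NP-complete (Garey et al. 1976).

**Step 1: Construct the instance.** Given a graph with $v\ge2$ vertices, create the following products:

- a hub, labeled $0$;
- a set $\mathcal A$ of $M=6v+6$ auxiliary products;
- a set $\mathcal H$ of $3v$ color products $(u,i)$, one for each vertex $u$ and color $i\in\mathbb Z_3$.

Thus $n=9v+7$ and $n+2=3M/2$. An auxiliary product *conflicts* with every other product except the hub. Two color products conflict if they have the same vertex, or if they have the same color and adjacent vertices.

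Let $\delta=1/(300n)$. Define a symmetric matrix $P$ with unit diagonal by
$$P_{0j}=\frac{1-\delta}M\ \ (j\in\mathcal A),\qquad P_{0j}=\frac\delta3\ \ (j\in\mathcal H),$$
with $P_{jk}=0$ for conflicting pairs and $P_{jk}=\delta$ for the remaining pairs in $\mathcal H$.

Every price is 1, every specific component costs $\delta^3$, and the common component costs $\delta-\delta^3$. Every mean is $\bar\mu=n/\delta$, and
$$\Sigma=\delta R,\qquad R=P-\delta ee'.$$
Each variance is $\delta(1-\delta)$, and each correlation is at most $1/M<2/n$ in absolute value.

Let $R_0$ be the identity matrix with $1/M$ inserted in positions $(0,j)$ and $(j,0)$ for $j\in\mathcal A$. The entries of $R$ and $R_0$ differ by at most $2\delta$. Hence $\|R-I\|\le M^{-1/2}+2n\delta<1/2$, and $\Sigma\succ0$.

**Step 2: Verify Theorem 1.** We have $\sum_S\lambda_S\le\delta+n\delta^3<1$ and
$$C^*=\delta^3(I+\gamma ee'),\qquad \gamma=\frac{1-\delta-\delta^2}{\delta^2}\ge\frac1{4\delta^2}.$$
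Put $U=\delta T$ and $w=\sqrt\gamma\,Ue$. The equation $TC^*T=\Sigma$ becomes
$$U^2+ww'=R .$$
In particular, $\|U\|\le\sqrt2$ and $\|w\|\le\sqrt2$. Therefore $\|T(x-m)\|\le\sqrt{2n}/\delta<\bar\mu$ for $0\le x\le e$. This gives (2.2), and hence also $q^*\ge0$.

Multiplying the last display by $e$ gives
$$z:=(w'e)w=Re-Uw/\sqrt\gamma .$$
Each entry of $z$ is within $2n\delta+4\delta\le0.01$ of the corresponding entry of $\bar z=R_0e$. The entries of $\bar z$ are $2$ at the hub, $1+1/M$ on $\mathcal A$, and $1$ on $\mathcal H$. They sum to $3M/2$. Since $ww'=zz'/(e'z)$,
$$w_jw_k\ge\frac{0.99^2}{1.01}\cdot\frac{2\bar z_j\bar z_k}{3M}\ge\frac{0.6\,\bar z_j\bar z_k}M .$$
For the hub and $j\in\mathcal A$, we obtain $w_0w_j\ge1.2/M>R_{0j}$. All other off-diagonal entries of $R$ are nonpositive. Thus $U^2=R-ww'$ has the sign property, and so does $T$ by Lemma 4a). Condition ii) is vacuous.

The eigenvalues of $\Sigma$ and $C^*$, and their reciprocals, are polynomially bounded. The required square roots can therefore be computed by truncating the binomial series after $\operatorname{poly}(n)\log(1/\varepsilon)$ terms. This proves a).

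**Step 3: Express the profit of Scarf's plan.** Here $q^\circ_{\{j\}}=\bar\mu+\frac12-\delta$, and the constraint of the common component is redundant. Put $\zeta=\tilde\theta-(\bar\mu-\delta)e$. The moment conditions become
$$E\zeta=\delta e,\qquad E\zeta\zeta'=\delta P.$$
Let $\xi_j=\zeta_j-\frac12=\tilde\theta_j-q^\circ_{\{j\}}$, so that $E\xi_j=\delta-\frac12$ and $E\xi_j^2=\frac14$. The expected mismatch cost of product $j$ is
$$E(\xi_j^+-\delta\xi_j)=\tfrac12E|\xi_j|-(\tfrac12-\delta)^2=\delta(1-\delta)-\tfrac12E\big(|\xi_j|-\tfrac12\big)^2 .$$
Let $X$ be a point of $\{0,1\}^n$ nearest to $\zeta$, and let $Z_0=n(1-\delta)(\bar\mu-\delta)$. Summing over the products gives
$$Z_{wst}(q^\circ)=Z_0+\tfrac12\inf_{F\in\Omega}E_F\|\zeta-X\|^2.\tag{C-1}$$

**Step 4: The graph is 3-colorable.** Let $\chi$ be a proper coloring. We take $\zeta$ to be the indicator of a random set, with masses assigned as follows.

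1. Give mass $\delta(1-\delta)/M$ to $\{0,j\}$ for each $j\in\mathcal A$.
2. For each $i\in\mathbb Z_3$, give mass $\delta^2/3$ to the set consisting of the hub and all products $(u,\chi(u)+i)$.
3. Each nonconflicting pair in $\mathcal H$ is now covered with probability at most $\delta^2/3$. Raise this to $\delta^2$ by placing mass on the pair itself.
4. The hub is now covered with probability $\delta$, and every other product with probability at most $\max\{\delta/M,n\delta^2\}\le\delta$. Raise these probabilities to $\delta$ using singletons.
5. The mass used is at most $n\delta<1$. Put the rest on the empty set.

This distribution has the required moments and gives nonnegative demands. By (C-1), $Z_{wst}(q^\circ)=Z_0$. Under the same distribution, any order $q_j$ in the system without commonality satisfies
$$E\min(\tilde\theta_j,q_j)-\delta q_j\le E\big[(1-\zeta_j)\tilde\theta_j+\zeta_jq_j\big]-\delta q_j=(1-\delta)(\bar\mu-\delta).$$
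Since $Z_{nc}\ge Z_{wst}(q^\circ)$ always holds, $Z_{nc}=Z_0$ as well.

**Step 5: The graph is not 3-colorable.** Consider the quadratic form
$$Q(t)=t_0\Big[\sum_{j\in\mathcal H}t_j+(v-1)\sum_{j\in\mathcal A}t_j-(v-1)t_0\Big]-n^2\sum_{\{j,k\}\text{ conflicting}}t_jt_k .$$
We claim that $Q\le0$ on $\{0,1\}^n$. If the support of $t$ contains a conflict, the claim holds because the bracket is at most $n^2$. Otherwise, apart from the hub, the support consists of one auxiliary product or of at most $v-1$ color products, because $v$ nonconflicting color products would form a proper coloring. In either case, the bracket is nonpositive when $t_0=1$, which proves the claim.

On the other hand, every $F\in\Omega$ gives
$$EQ(\zeta)=\delta\,[v\delta+(v-1)(1-\delta)-(v-1)]=\delta^2 .$$
The symmetric matrix $\Gamma$ of $Q$ has entries at most $n^2$ in absolute value, so $\|\Gamma\|\le n^3$. Also $|X_j|\le2|\zeta_j|$, so $E\|\zeta+X\|^2\le9n\delta<1$. By the Cauchy–Schwarz inequality,
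$$\delta^2\le E[Q(\zeta)-Q(X)]=E(\zeta-X)'\Gamma(\zeta+X)\le n^3\big(E\|\zeta-X\|^2\big)^{1/2}.$$
Equation (C-1) now gives
$$Z_{nc}\ge Z_{wst}(q^\circ)\ge Z_0+\frac{\delta^4}{2n^6}>Z_0+2(20n)^{-10}.$$
An approximation of either quantity within $(20n)^{-10}$ therefore decides 3-colorability. Q.E.D.

## Part D: Proofs for Section 5

### Proof of Theorem 3

**Step 1: Adverse Nature's strategy.** We draw the shadow prices one at a time, treating each component before the components that it contains. Let
$$M_S=\sum_{R\supseteq S}(\tilde y_R-c_R),\qquad M_S^-=\sum_{R\supsetneq S}(\tilde y_R-c_R).$$
We maintain the inequality $M_S\le r_S$. It holds before $S$ is treated in the form $M^-_S\le r_S$, because $r_S>0$ and $r_R\le r_S$ for $R\supseteq S$. Given all earlier draws, set
$$\tilde y_S=\begin{cases}c_S+r_S-M_S^-&\text{with probability }c_S/(c_S+r_S-M_S^-),\\0&\text{otherwise.}\end{cases}$$
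Then $\tilde y_S\ge0$ and $M_S\le r_S$. Applied to singletons, this gives $x(\tilde y)\le p$, so $\tilde y\in Y$.

The conditional mean of $\tilde y_S$ is $c_S$, and its conditional variance is $c_S(r_S-M_S^-)$. Thus the variables $\tilde y_S-c_S$ are martingale differences. They are uncorrelated and, since $EM^-_S=0$, their variances are $c_Sr_S$. The covariance of $x(\tilde y)$ is therefore $V$, and Lemma 2 gives $L^*\ge\Delta(V)$.

**Step 2: The firm's guarantee.** By Lemma 4c), $T$ has the sign property. Hence $G_{SR}\le0$ for disjoint components, and $G_{SR}\le G_{SS}$ for $S\subset R$. At a vertex of $Y$, the right side of (A-3) is then at most
$$\sum_{S\subsetneq R}G_{SS}y_Sy_R\le\sum_Sp_SG_{SS}y_S.$$
Because $r_S\ge(1-\kappa)p_S$, it follows that
$$x'Tx\le2\sum_Sp_SG_{SS}y_S\le K_1\sum_Sr_SG_{SS}y_S .$$
Take $B=T/\sqrt{K_1}$ and $a_S=\sqrt{K_1}\,r_SG_{SS}$ in (A-2). We obtain $2\max\psi\le a'c=\sqrt{K_1}\Delta(V)$. Since $\operatorname{tr}(B^{-1}\Sigma)=\sqrt{K_1}\Delta(V)$, Lemma 1 gives the upper bound.

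**Step 3: Sharpness.** For $n=1$, Theorem 1 gives $L^*=\Delta(V)$.

For the upper constant, let $n\ge2$, $0<\varepsilon<\kappa$, and $p_j=j$. Give each component $\{k,\dots,n\}$, $1\le k\le n$, the cost $\varepsilon$. Give each singleton $\{j\}$ with $j<n$ the cost $(\kappa-\varepsilon)j$. The largest cost-to-price ratio is $\kappa$, and
$$V_{nn}=\varepsilon\big[(1-\kappa)n(n-1)/2+(1-\varepsilon)n\big].$$

With probability $\varepsilon$, let Adverse Nature price every component $\{k,\dots,n\}$ at 1 and all others at 0. Otherwise, let it price the components $\{k,\dots,n\}$ at 0 and, independently for each $j<n$, price $\{j\}$ at $j$ with probability $(\kappa-\varepsilon)/(1-\varepsilon)$ and at 0 otherwise. This strategy lies in $Y$ and has mean $c$. Its covariance matrix $C$ is positive definite, with $C_{nn}=\varepsilon(1-\varepsilon)n^2$.

For large means, the hypotheses of the theorem hold and Lemma 2 gives $L^*\ge\Delta(C)$. Fix $\sigma_n=1$ and let the other variances tend to zero. Then $\Delta(C)^2/\Delta(V)^2\to C_{nn}/V_{nn}$. This ratio tends to $2/(1-\kappa)$ as $\varepsilon\to0$ and $n\to\infty$. Q.E.D.

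### Proof of Theorem 4

**Step 1: Adverse Nature's strategy.** Let $g_S=1-\sum_{R\supseteq S}c_R>0$. Mark each component $S$ independently with probability $c_S/(g_S+c_S)$. Set $\tilde y_S=1$ if $S$ is a maximal marked component, and $\tilde y_S=0$ otherwise. Then $\tilde y\in Y$.

By telescoping, the probability that no component containing $S$ is marked is $g_S$, and the probability that no strictly larger one is marked is $g_S+c_S$. Hence $E\tilde y=c$. The vector $\tilde u=e-x(\tilde y)$ has mean $g$ and satisfies $E\tilde u_j\tilde u_k=g_jg_k/g_{jk}$. Its covariance is therefore $\bar C$.

Let $D=\operatorname{diag}(g)$. Telescoping again gives
$$\bar C=DWD,\qquad W_{jk}=\frac1{g_{jk}}-1,\qquad W=\sum_S\Big(\frac1{g_S}-\frac1{g_S+c_S}\Big)e_Se_S' .$$
In particular, $\bar C\succ0$. The matrix $\tilde T=DTD$ solves $\tilde TW\tilde T=D\Sigma D$, whose right side is diagonal. By Lemma 4c) and (5.1), $T$ has the sign property and
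$$Tg\ge0,\qquad T_{jj}\le\sigma_j\sqrt{1/c_{\{j\}}+1/g_j}\le\mu_j.\tag{D-1}$$
Adverse Nature's demand is $\mu+Tg-T\tilde u$, whose $j$-th entry is at least $\mu_j-T_{jj}\ge0$. Lemma 2 gives $L^*\ge\Delta(\bar C)$.

**Step 2: Bounds on $K_2$.** The matrices $\hat C$ and $\bar C$ have the same diagonal. Off the diagonal, $\hat C_{jk}\le\bar C_{jk}$ because $(g_{jk}-g_j)(g_{jk}-g_k)\ge0$. The sign property then gives $K_2\ge1$.

For the upper bound, every symmetric matrix $E$ satisfies
$$\operatorname{tr}(\tilde TE)=\sum_j(\tilde Te)_jE_{jj}+\sum_{j<k}(-\tilde T_{jk})(E_{jj}+E_{kk}-2E_{jk}).\tag{D-2}$$
All the weights $(\tilde Te)_j$ and $-\tilde T_{jk}$ are nonnegative. We compare $E=W$ with $E=\hat W:=D^{-1}\hat CD^{-1}$, which have the same diagonal.

Fix $j\ne k$. Let $\alpha=g_j/g_{jk}$, $\beta=g_k/g_{jk}$, and $s=(\alpha+\beta)/2\in[1-\kappa,1]$. Then
$$W_{jj}+W_{kk}-2W_{jk}=\frac{\alpha+\beta-2\alpha\beta}{\alpha\beta g_{jk}}\ge\frac{2s(1-s)}{\alpha\beta g_{jk}},$$
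$$\hat W_{jj}+\hat W_{kk}-2\hat W_{jk}=\frac{2\min(s,1-s)}{\alpha\beta g_{jk}} .$$
Now $\min(s,1-s)=s(1-s)/\max(s,1-s)$, and $\max(s,1-s)\ge\max(\frac12,1-\kappa)$. Equation (D-2) gives
$$K_2=\frac{\operatorname{tr}(\tilde T\hat W)}{\operatorname{tr}(\tilde TW)}\le\min\Big\{2,\frac1{1-\kappa}\Big\}.$$

**Step 3: The firm's guarantee.** By (D-1) and the sign property, $b_S\ge-\sum_{j\in S}T_{jj}\ge-e_S'\mu$. Since $K_2\ge1$, the plan $\bar q$ is nonnegative and hence regular.

For $y\in Y$, let $u=e-x(y)$ and $u_{jk}=1-\sum_{S\supseteq\{j,k\}}y_S$. By Lemma 3, a vertex of $Y$ is the indicator of a family of disjoint components. At a vertex, $u_j$ and $u_{jk}$ are therefore binary, with $u_j,u_k\le u_{jk}$. It follows that
$$u_ju_k\ge\max\{0,\ u_j+u_k-u_{jk}\},$$
and both sides equal $u_j$ when $j=k$. The sign property gives, at every vertex,
$$(x-m)'T(x-m)=(u-g)'T(u-g)\le\ell(y),$$
where
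$$\ell(y)=\sum_{j,k}\hat T_{jk}(u_j+u_k-u_{jk})-2g'Tu+g'Tg .$$

The function $\ell$ is affine in $y$. Because $u_j+u_k-u_{jk}=1-\sum_{S:\ j\in S\text{ or }k\in S}y_S$, the coefficient of $y_S$ is $b_S$. At $y=c$ we have $u=g$ and $u_{jk}=g_{jk}$, so
$$\ell(c)=\operatorname{tr}(T\hat C)=K_2\Delta(\bar C).$$
Apply Lemma 1 to $\bar q$ with $B=T/\sqrt{K_2}$. At every vertex,
$$\psi(y)\le\frac{\ell(y)-b'(y-c)}{2\sqrt{K_2}}=\frac{\sqrt{K_2}}2\Delta(\bar C).$$
Since $\frac12\operatorname{tr}(B^{-1}\Sigma)$ has the same value, $L(\bar q)\le\sqrt{K_2}\,\Delta(\bar C)$. Q.E.D.
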